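# Mean-covariance Distributionally Robust Chance Constraints with Corrupted Historical Data: Convex Reformulation and the Price of Bad Records

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Moment-based distributionally robust (DR) chance constraints are built from historical data, which may contain bad records. We consider $N$ independent and identically distributed (i.i.d.) records of a $K$-dimensional random vector with finite second moments, of which at most a known fraction $\eta$ has been replaced arbitrarily. One semidefinite program reweights the records and yields a mean-covariance model with two properties that hold with high probability. It admits every decision that the true moments admit at risk level $\varepsilon$. Every decision it admits has true violation probability at most $\varepsilon+(K+2)\eta$ plus an explicit sampling term. No support or higher-moment assumption is needed, and two-sided constraints keep their second-order cone form. If $\varepsilon+(K+1)\eta\le1$, no convex method with the same properties at high confidence can reduce $K+2$ below $K+1$ as $N\to\infty$. For small $\varepsilon$ and $K\eta$, high confidence and enough records, the total excess risk is optimal up to a constant among all mean-covariance ambiguity sets, including interval ones.**

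*Index Terms*—**Chance constraint, distributionally robust, corrupted data, inexact moment, conic reformulation, optimal power flow.**

## I. Introduction

Distributionally robust (DR) chance constraints based on the mean and covariance are attractive in power system operation because they need little information and are often convex. A typical example is the flow limit of a line:

$$\inf_{\mathbb P\in\mathcal P(\mu,\Sigma)}\mathbb P(-\bar p_l\le p_l\le\bar p_l)\ge1-\varepsilon \tag{1}$$

where the flow $p_l$ is affine in the forecasting error $\xi\in\mathbb R^K$, and $\mathcal P(\mu,\Sigma)$ contains all distributions with mean $\mu$ and covariance $\Sigma$. Reference [2] reformulates (1) exactly as a second-order cone program (SOCP). Reference [1] points out that the moments come from data of uncertain quality and quantity, and extends the SOCP to moments known within intervals. Reference [3] uses ellipsoidal and semidefinite bounds instead.

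Obtaining such bounds from data meets two obstacles. The first concerns quantity. By the argument of [4], no finite upper confidence bound on a variance is valid for all distributions. The guarantees in [5]-[7] therefore use prior information on the support or the tails. The inequality in [8] needs no such information, but it concerns clean data and Mahalanobis ellipsoids only.

The second obstacle concerns quality. One bad record of size $R$ raises the sample variance by about $R^2/N$, so it can make (1) infeasible. Robust covariance estimators such as [9] require bounds on higher moments. Reference [10] treats outliers for expected losses over Wasserstein sets. Discarding scenarios optimally [11] is a combinatorial problem.

The question is therefore whether corrupted data from an arbitrary distribution can support a convex model that costs no more than the exact-moment model, and how much reliability must be given up. This paper answers it in three steps.

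1) From any data set, a total weight of $(K+1)m$ can be deleted so that the remaining moment matrix lies below that of *every* subset missing $m$ records. A semidefinite program (SDP) finds the weights, and the constant is sharp (Theorem 1).

2) For i.i.d. records with finite second moments and a known bound on the number of replacements, the reweighted moments give both a cost guarantee and a reliability guarantee (Theorem 2). Whereas [1] uses an upper bound on the covariance, we use a lower bound on the moment matrix. Such a bound can be certified from data.

3) The resulting loss of reliability is nearly the smallest possible, in the parameter ranges stated in Theorem 3 and Corollary 1.

Several ingredients are classical. The case $m=1$ of the first step follows from the Kiefer-Wolfowitz theorem [12]. The weights that handle sampling error are of Maronna's type [13], and related leverage-based filters appear in [14], [15]. Dimension-dependent limits on outlier tolerance are known for M-estimators [13] and subspace recovery [16]. The concentration arguments use the logarithmic truncation of [17], the matrix inequality of [18], and the contraction method of [19]. To our knowledge, Theorem 1 for general $m$, the simultaneous cost and reliability guarantee under corruption, and the lower bounds are new.

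## II. Convex Reformulation of DR Chance Constraint with Corrupted Data

Let $d=K+1$ and $z=(1,\xi^{\mathrm T})^{\mathrm T}$. The true distribution $P$ has a finite moment matrix $M_P=\mathbb E_P(zz^{\mathrm T})$. The genuine records $\xi_1,\dots,\xi_N$ are i.i.d. from $P$. An adversary inspects them and replaces at most $m$ of them, which gives the observed records $\tilde\xi_1,\dots,\tilde\xi_N$. The corresponding lifted vectors are $z_i$ and $\tilde z_i$. The integer $m$ is known, and $\eta=m/N$.

We identify a constraint with its violation event, a Borel set $E\subseteq\mathbb R^K$. This covers two-sided, joint, and nonlinear constraints. For $M\succeq0$, define

$$W(E,M)=\sup\Big\{\nu(E):\ \nu\text{ is a nonnegative measure},\ \int zz^{\mathrm T}\mathrm d\nu\preceq M\Big\}. \tag{2}$$

This function is nondecreasing in $M$. By Lemma 2 in Appendix B, for $s>0$,

$$M=s\begin{bmatrix}1&\mu^{\mathrm T}\\ \mu&\Sigma+\mu\mu^{\mathrm T}\end{bmatrix}\quad\Longrightarrow\quad W(E,M)=s\sup_{\mathbb P\in\mathcal P(\mu,\Sigma)}\mathbb P(E). \tag{3}$$

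Thus the DR chance constraint with exact moments is $W(E,M_P)\le\varepsilon$.

For weights $w\in[0,1]^N$, write $S(w)=\sum_iw_i\tilde z_i\tilde z_i^{\mathrm T}$. Given $c\ge0$, consider the following problem in $w,v\in[0,1]^N$ and a symmetric matrix $Y$:

$$\min\ \sum_{i=1}^N(1-w_i) \tag{4}$$

s.t.

$$S(w)+mY\preceq S(v) \tag{5}$$

$$v_i\tilde z_i\tilde z_i^{\mathrm T}\preceq Y\quad\forall i \tag{6}$$

$$c\,v_i\tilde z_i\tilde z_i^{\mathrm T}\preceq(1-v_i)S(w)\quad\forall i \tag{7}$$

Constraints (5) and (6) handle corruption, and (7) handles sampling error. For $c=0$, (7) is vacuous. For $c>0$, it is equivalent to the existence of $t_i\ge0$ with $(1+t_i)(1-v_i)\ge1$ and $ct_i\tilde z_i\tilde z_i^{\mathrm T}\preceq S(w)$. Hence (4)-(7) is an SDP with $O(N)$ blocks of order at most $d$.

**Theorem 1:** for any records, any integer $m\ge0$, and any $c\ge0$, the following hold.

1) Every feasible point of (4)-(7) satisfies

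$$S(w)\preceq\sum_{i\notin B}v_i\tilde z_i\tilde z_i^{\mathrm T}\preceq\sum_{i\notin B}\tilde z_i\tilde z_i^{\mathrm T}\qquad\forall B\subseteq\{1,\dots,N\},\ |B|\le m. \tag{8}$$

2) Some feasible point has objective value at most $d(m+c)$.

3) Suppose the records are $d$ affinely independent points, each repeated at least $m$ times. Then any $w\in[0,1]^N$ with $S(w)\preceq\sum_{i\notin B}\tilde z_i\tilde z_i^{\mathrm T}$ for all $|B|\le m$ has $\sum_i(1-w_i)\ge dm$.

*Proof:* see Appendix A.

Now fix a risk level $\varepsilon\in(0,1)$ and a failure probability $\beta\in(0,1)$, and set

$$\lambda=\sqrt{\frac{d\ln(d/\beta)}{2N}},\qquad\gamma=\frac{\lambda}{\sqrt\varepsilon+\lambda},\qquad c=\frac{\ln(d/\beta)}{2\gamma}. \tag{9}$$

Take any feasible point of (4)-(7) with objective value at most $d(m+c)$. The proposed DR chance constraint is

$$W(E,\hat M)\le\varepsilon,\qquad\hat M=\frac{1-\gamma}{N}S(w). \tag{10}$$

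Let $s=(1-\gamma)\sum_iw_i/N$. If $s\le\varepsilon$, (10) is vacuous. Otherwise, by (3), it is an ordinary DR chance constraint at level $\varepsilon'=\varepsilon/s$, in which $\mu$ and $\Sigma$ are the mean and covariance of the records under weights proportional to $w$.

In particular, consider $l(x)\le a(x)^{\mathrm T}\xi+b(x)\le u(x)$, where $l,a,b,u$ are affine. Put $T_1=(u-l)/2$ and $T_2=(u+l)/2$. By [2], see also [1], its DR chance constraint over $\mathcal P(\mu,\Sigma)$ at any level $\varepsilon'\in(0,1)$ is equivalent to the following SOCP constraints in $(x,y_1,y_2)$:

$$\begin{cases}y_1^2+a(x)^{\mathrm T}\Sigma a(x)\le\varepsilon'(T_1(x)-y_2)^2\\ |a(x)^{\mathrm T}\mu+b(x)-T_2(x)|\le y_1+y_2\\ y_1\ge0,\quad0\le y_2\le T_1(x)\end{cases} \tag{11}$$

**Theorem 2:** under the data model above, define

$$\varepsilon_1=(\sqrt\varepsilon+\lambda)^2+(K+2)\eta,\qquad\varepsilon_2=\left(\sqrt{\varepsilon_1}+15\sqrt{\frac{d\ln(N+1)+\ln(1/\beta)}{N}}\right)^2. \tag{12}$$

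1) With probability at least $1-\beta$, $\hat M\preceq M_P$. In that case, every $E$ with $W(E,M_P)\le\varepsilon$ satisfies (10).

2) Every $E$ satisfying (10) contains at most $N\varepsilon_1$ of the genuine records.

3) With probability at least $1-\beta$, every $E$ satisfying (10) has $P(E)\le\varepsilon_2$.

*Proof:* see Appendix B.

All three statements are simultaneous over $E$, so they apply to decisions optimized on the same data. With probability at least $1-2\beta$, the feasible set defined by (10) contains that of the exact-moment model at level $\varepsilon$ and is contained in that of the true chance constraints at level $\varepsilon_2$. For fixed $K$ and $\beta$, we have $\varepsilon_2=\varepsilon+(K+2)\eta+o(1)$ as $N\to\infty$.

## III. Lower Bounds on Violation Probability

A *rule* maps the observed records, possibly at random, to a collection of accepted constraints. We consider two properties, each required for every $P$ with finite second moments and every adversary.

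- The rule is *economical* if each fixed $E$ with $W(E,M_P)\le\varepsilon$ is accepted with probability at least $1-\beta$.
- The rule is *$V$-safe* if, with probability at least $1-\beta$, all accepted $E$ have $P(E)\le V$.

A *moment rule* selects from the data a set $\mathcal U$ of pairs $(\mu,\Sigma)$ and a level $\varepsilon'\in(0,1]$. It accepts $E$ exactly when $\mathbb P(E)\le\varepsilon'$ for all distributions with moments in $\mathcal U$. The models of [1]-[3] are moment rules, however their parameters are tuned. By Theorem 2, (10) is an economical and $\varepsilon_2$-safe moment rule.

**Theorem 3:** let $L=\ln(1/\beta)$.

1) *Moment rules.* Suppose $\varepsilon\le1/8$, $K\eta\le1$, $\beta\le1/256$, and $N\ge KL/\varepsilon$. Every moment rule that is economical and $V$-safe on joint systems of two-sided linear constraints has

$$V\ge\varepsilon+\max\left\{\frac{K\eta}{16},\ \sqrt{\frac{\varepsilon KL}{8N}}\right\}. \tag{13}$$

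2) *Convex rules.* Fix $K$, $\varepsilon$, and $\beta\le1/(K+2)$. Let $N\to\infty$ with $m/N\to\eta_0>0$, where $\varepsilon+(K+1)\eta_0\le1$. Consider rules that are economical and $V_N$-safe on the constraints $|a^{\mathrm T}\xi|\le1$, and whose accepted vectors $a$ always form a convex set. Then

$$\liminf_{N\to\infty}V_N\ge\varepsilon+(K+1)\eta_0. \tag{14}$$

3) *Oracle algorithms.* Suppose $K\eta\le1$ and $K\ge4h$, where $h=\lceil\log_2(8(T+1))\rceil$. An algorithm receives the records and makes at most $T$ calls to a separation oracle for a polytope $X\subseteq[0,1]^K$. Suppose that, whenever some $x\in X$ has $W(\{|x^{\mathrm T}\xi|>1\},M_P)\le\varepsilon$, it returns with probability at least $1/2$ a point $x\in X$ with $P(|x^{\mathrm T}\xi|>1)\le V$. Then $V\ge K\eta/(32h)$, however small $\varepsilon$ is.

**Corollary 1:** under the conditions of Theorem 3-1), suppose also that $\beta\le1/(N+1)$. The smallest excess risk $V-\varepsilon$ achievable by an economical and $V$-safe moment rule is, up to absolute constant factors,

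$$K\eta+\sqrt{\frac{\varepsilon K\ln(1/\beta)}{N}} \tag{15}$$

and (10) attains this order.

*Proof:* see Appendix C for both results.

Wider intervals or more elaborate moment sets therefore cannot improve the order in (15). Part 3) covers algorithms that are nonconvex and that adapt to the optimization problem. With polynomially many oracle calls, they can improve the coefficient of $\eta$ by at most a logarithmic factor.

## IV. Case Study

### A. Setup

We apply the result analytically to the optimal power flow (OPF) model (12)-(17) of [1], with line set $\mathcal L$. Generator $i$ produces $g_i-\alpha_ie^{\mathrm T}\xi$, where $\alpha_i$ is its participation factor and $e$ is the all-ones vector. The generation and reserve constraints therefore depend on $\xi$ only through $e^{\mathrm T}\xi$. The random part of the flow on line $l$ is

$$\Psi_{\mathrm W,l}\xi-(\Psi_{\mathrm G,l}\alpha)\,e^{\mathrm T}\xi \tag{16}$$

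where $\Psi_{\mathrm W,l}$ and $\Psi_{\mathrm G,l}$ are the power transfer distribution factors. For every decision, (16) depends only on the pair $(e^{\mathrm T}\xi,\Psi_{\mathrm W,l}\xi)$.

We solve (4)-(7) once for the scalar records $e^{\mathrm T}\tilde\xi_i$, and once per line for the records $(e^{\mathrm T}\tilde\xi_i,\Psi_{\mathrm W,l}\tilde\xi_i)$. Each projected data set has at most $m$ bad records. These SDPs have blocks of order at most 3 and can be solved offline. Each chance constraint is then replaced by (11).

### B. Results

*1) Cost and Reliability*

By Theorem 2 and a union bound, the following hold together with probability at least $1-2(|\mathcal L|+1)\beta$. The optimal cost is no higher than that of the exact-moment model. For every feasible dispatch, each generation or reserve constraint has violation probability at most $\varepsilon_2$ evaluated at $K=1$. Each line constraint has violation probability at most $\varepsilon_2$ evaluated at $K=2$. For large $N$, these bounds approach $\varepsilon+3\eta$ and $\varepsilon+4\eta$, whatever the number of wind farms.

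*2) Size of the Bounds*

Take $N=35040$, $m=35$, $\varepsilon=0.05$, and $\beta=10^{-6}$. For a line, (12) gives $\varepsilon_1<0.066$. The constant 15 in (12) is not optimized, and $\varepsilon_2$ is loose at this sample size.

For small $K$, it is better to combine Theorem 2-2) with the inequality in [21]. If a class of events has growth function $\Pi$, then with probability at least $1-4\Pi(2N)\mathrm e^{-N\tau^2/4}$, every $P(E)$ in the class exceeds its sample frequency by at most $\tau\sqrt{P(E)}$. Complements of planar strips have $\Pi(2N)\le(2N+1)^6$. This gives a true violation probability below $0.097$ at confidence $1-\beta$.

*3) Problem Size*

The online problem is an SOCP with two auxiliary variables per two-sided constraint, as in the exact-moment model. Its size does not depend on $N$ or $m$.

## V. Conclusion

For i.i.d. data with finite second moments and a known bound on the number of bad records, one reweighted mean and covariance suffice to match the cost of the exact-moment model with high probability. The extra violation probability tends to at most $(K+2)\eta$. Under the conditions of Theorem 3, convex rules must lose at least $(K+1)\eta$, and under those of Corollary 1 the finite-sample rate is optimal among moment rules. The gap between $K+1$ and $K+2$ remains open, and dependent records are not treated.

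## Appendix A

**Lemma 1:** let $y_1,\dots,y_N\in\mathbb R^d$ be nonzero, and let $m\ge0$ be an integer. There exist $w,v\in[0,1]^N$ and $Y\preceq\sum_iy_iy_i^{\mathrm T}$ such that

$$\sum_i(1-w_i)\le dm,\qquad v_iy_iy_i^{\mathrm T}\preceq Y\quad\forall i \tag{A1}$$

$$G(w,v,Y):=\sum_i(v_i-w_i)y_iy_i^{\mathrm T}-mY\succeq0. \tag{A2}$$

*Proof:* if $m=0$, take all weights equal to 1 and $Y=\sum_iy_iy_i^{\mathrm T}$. If $dm\ge N$, take all variables equal to 0. Now assume $0<dm<N$. The upper bound on $Y$ then follows from (A2).

Let $\mathcal C$ be the set of matrices $G(w,v,Y)$ with $w,v\in[0,1]^N$ and (A1) satisfied. This set is convex. It is closed because $Y$ stays bounded whenever $G$ does. It suffices to show that $0\in\mathcal C$.

If not, there is a symmetric $Q$ with $\operatorname{tr}(QG)\le-1$ on $\mathcal C$. Any positive semidefinite matrix can be added to $Y$, so $Q\succeq0$. Moreover, $\operatorname{tr}G\le\sum_i\|y_i\|^2$ on $\mathcal C$. After adding a small multiple of the identity to $Q$, we may therefore assume that $Q\succ0$ and $\operatorname{tr}(QG)<0$ on $\mathcal C$.

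Put $q_i=y_i^{\mathrm T}Qy_i>0$. Let $J$ index the $dm$ largest values, and let $t=\min_{i\in J}q_i$. Choose

$$Y=tQ^{-1},\qquad v_i=\min\{1,t/q_i\},\qquad w_i=\begin{cases}0&i\in J\\1&i\notin J\end{cases} \tag{A3}$$

The Cauchy-Schwarz inequality gives $y_iy_i^{\mathrm T}\preceq q_iQ^{-1}$, so (A1) holds. The product $(v_i-w_i)q_i$ equals $t$ on $J$ and 0 elsewhere. Hence $\operatorname{tr}(QG)=dmt-mtd=0$, a contradiction. ∎

*Proof of Theorem 1:*

1) By (6), $Y\succeq0$ and $\sum_{i\in B}v_i\tilde z_i\tilde z_i^{\mathrm T}\preceq mY$. Substitution into (5) gives (8).

2) Fix $\tau>0$. For $w\in[0,1]^N$, define

$$X=S(w)+\tau I,\qquad\ell_i=\tilde z_i^{\mathrm T}X^{-1}\tilde z_i,\qquad\omega_i=\frac1{1+c\ell_i}. \tag{A4}$$

Let $\Gamma(w)$ consist of the vectors $(\omega_iw_i')_{i\le N}$, where $(w',v',Y)$ satisfies the conclusions of Lemma 1 for $y_i=\sqrt{\omega_i}\,\tilde z_i$. The set $\Gamma(w)\subseteq[0,1]^N$ is nonempty and convex. All these triples lie in a fixed compact set, and their constraints depend continuously on $w$, so $\Gamma$ has a closed graph. Kakutani's theorem gives a point $w\in\Gamma(w)$.

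Take the associated triple, so that $w_i=\omega_iw_i'$, and set $v_i=\omega_iv_i'$. Then (5) and (6) hold. Since $1-\omega_i=c\omega_i\ell_i$ and $\tilde z_i\tilde z_i^{\mathrm T}\preceq\ell_iX$,

$$cv_i\tilde z_i\tilde z_i^{\mathrm T}\preceq(1-\omega_i)X\preceq(1-v_i)(S(w)+\tau I). \tag{A5}$$

Furthermore,

$$\begin{aligned}\sum_i(1-w_i)&=\sum_i(1-w_i')+\sum_iw_i'(1-\omega_i)\le dm+c\sum_iw_i\ell_i\\&=dm+c\operatorname{tr}(X^{-1}S(w))\le d(m+c).\end{aligned} \tag{A6}$$

Let $\tau\to0$ along a sequence on which $(w,v,Y)$ converges. The limit satisfies (5)-(7) and the required bound.

3) The $d$ distinct lifted points form a basis of $\mathbb R^d$. Let $B$ index $m$ copies of the $j$th point, and evaluate the matrix inequality at the $j$th vector of the dual basis. This shows that the copies of the $j$th point lose total weight at least $m$. Summing over $j$ completes the proof. ∎

## Appendix B

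The first lemma is the standard duality for moment problems [20], in a form that allows singular matrices.

**Lemma 2:** identity (3) holds. Moreover, for $M\succeq0$,

$$W(E,M)=\min\{\operatorname{tr}(QM):\ Q\succeq0,\ z^{\mathrm T}Qz\ge1\text{ whenever }\xi\in E\text{ and }z\in\operatorname{range}M\}. \tag{B1}$$

*Proof:* in (3), we may take $s=1$ by scaling, and the inequality "$\ge$" is immediate. Let $\nu$ be feasible in (2), and let $0<\theta<1$. The matrix $M-\theta\int zz^{\mathrm T}\mathrm d\nu$ is positive semidefinite with a positive first diagonal entry. It is therefore the moment matrix of a multiple of a possibly degenerate Gaussian law. Adding this measure to $\theta\nu$ gives a member of $\mathcal P(\mu,\Sigma)$ that assigns at least $\theta\nu(E)$ to $E$. Letting $\theta\to1$ proves (3).

Identity (B1) is trivial for $M=0$. Otherwise, every feasible $\nu$ is concentrated on $\{z\in\operatorname{range}M\}$, which gives "$\le$". On this range, $M$ is positive definite, so $\nu=0$ is strictly feasible. The value $W(E,M)$ is finite. Hence there is a Lagrange multiplier $Q\succeq0$ such that

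$$\nu(E)-\int z^{\mathrm T}Qz\,\mathrm d\nu+\operatorname{tr}(QM)\le W(E,M)$$

for all nonnegative measures $\nu$ on $\{z\in\operatorname{range}M\}$ with a finite moment matrix. Large point masses show that $Q$ is feasible in (B1), and $\nu=0$ shows that it attains $W(E,M)$. ∎

For $Q\succeq0$, write $\phi_Q(\xi)=\min\{z^{\mathrm T}Qz,1\}$.

**Lemma 3:** with probability at least $1-\beta$, every $Q\succeq0$ with $\sum_i\phi_Q(\xi_i)\le N\varepsilon_1$ satisfies $\mathbb E_P\phi_Q\le\varepsilon_2$.

*Proof:* fix $\delta\in(0,1)$, put $\kappa=\delta/54$, and define

$$D=\sup_{Q\succeq0}\Big\{(1-\delta)N\mathbb E_P\phi_Q-(1+\delta)\sum_i\phi_Q(\xi_i)\Big\}.$$

By continuity, the supremum can be taken over a countable set. Let $\xi_i'$ be an independent copy of the sample, and let $\sigma_i$ be independent uniform signs. Jensen's inequality, symmetry, and the Cauchy-Schwarz inequality give

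$$\begin{aligned}\mathbb E\,\mathrm e^{\kappa D}&\le\mathbb E\exp\Big(\kappa\sup_Q\sum_i\big[(\sigma_i-\delta)\phi_Q(\xi_i')+(-\sigma_i-\delta)\phi_Q(\xi_i)\big]\Big)\\&\le\mathbb E\exp\Big(2\kappa\sup_Q\sum_i(\sigma_i-\delta)\phi_Q(\xi_i)\Big).\end{aligned} \tag{B2}$$

Let $f(q)=\frac12\big(1-(1+2q)^{-1/2}\big)$ and $\Lambda=\sqrt{108}$. The function $f$ is increasing, $f(0)=0$, $f\le1/2$, and $1/\Lambda\le f'\le1/2$ on $[0,1]$. Thus, for $q,q'\ge0$,

$$|\min\{q,1\}-\min\{q',1\}|\le\Lambda|f(q)-f(q')|,\qquad2f(q)\le\min\{q,1\}\le\Lambda f(q). \tag{B3}$$

Condition on the sample, and write $f_i(Q)=f(z_i^{\mathrm T}Qz_i)$. For any bounded function $g$, set

$$A_\pm=\sup_Q\{g(Q)\pm\phi_Q(\xi_i)\},\qquad B_\pm=\sup_Q\{g(Q)\pm\Lambda f_i(Q)\}.$$

By (B3), $A_++A_-\le B_++B_-$ and $A_-\le A_+\le B_+$. Since the exponential is convex and increasing, $\mathrm e^{2\kappa A_+}+\mathrm e^{2\kappa A_-}\le\mathrm e^{2\kappa B_+}+\mathrm e^{2\kappa B_-}$. We may therefore replace $\sigma_i\phi_Q(\xi_i)$ by $\sigma_i\Lambda f_i(Q)$ in the last line of (B2), one index at a time. Using also $\phi_Q(\xi_i)\ge2f_i(Q)$, we obtain

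$$\mathbb E\,\mathrm e^{\kappa D}\le\mathbb E\exp\Big(2\kappa\sup_Q\sum_i(\Lambda\sigma_i-2\delta)f_i(Q)\Big). \tag{B4}$$

Let $a\sim\mathcal N(0,Q)$, and let $\zeta$ be an independent standard exponential variable. Then

$$\Pr\big(a^{\mathrm T}z_i\ge\sqrt\zeta\big)=\tfrac12\mathbb E\big(1-\mathrm e^{-(a^{\mathrm T}z_i)^2}\big)=f_i(Q).$$

So the vector $(f_i(Q))_i$ is an average of indicator vectors of halfspaces in $\mathbb R^K$. Halfspaces have Vapnik-Chervonenkis dimension $d$, so by Sauer's lemma they cut out at most $(N+1)^d$ index sets $J$. For each such set,

$$\mathbb E_\sigma\exp\Big(2\kappa\sum_{i\in J}(\Lambda\sigma_i-2\delta)\Big)\le\exp\big(|J|(2\kappa^2\Lambda^2-4\kappa\delta)\big)=1.$$

Hence $\mathbb E\,\mathrm e^{\kappa D}\le(N+1)^d$. Put $r=54\big(d\ln(N+1)+\ln(1/\beta)\big)/N$. By Markov's inequality, $D\le Nr/\delta$ with probability at least $1-\beta$. Choose $\delta=\sqrt r/(\sqrt{\varepsilon_1}+2\sqrt r)$. Every $Q$ in the statement then satisfies

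$$\mathbb E_P\phi_Q\le\frac{(1+\delta)\varepsilon_1+r/\delta}{1-\delta}\le(\sqrt{\varepsilon_1}+2\sqrt r)^2\le\varepsilon_2$$

where the last step uses $2\sqrt{54}<15$. ∎

*Proof of Theorem 2:*

1) Almost surely, all $z_i$ lie in $\operatorname{range}M_P$. Let $B$ index the replaced records. By (8),

$$S(w)\preceq\sum_{i\notin B}v_iz_iz_i^{\mathrm T} \tag{B5}$$

so the range of $S(w)$ lies in the same subspace. We work on this subspace and put

$$y_i=M_P^{-1/2}z_i,\qquad A=M_P^{-1/2}S(w)M_P^{-1/2},\qquad\alpha=\lambda_{\max}(A).$$

It suffices to show that $\alpha\le\alpha_0:=N/(1-\gamma)$.

Suppose $\alpha>\alpha_0$. For $i\notin B$, (7) gives $cv_i\|y_i\|^2\le(1-v_i)\alpha$. Hence

$$\frac{v_i}{\alpha}\le\frac1{\alpha+c\|y_i\|^2}\le\frac1{\alpha_0+c\|y_i\|^2}.$$

Set $\theta=2c/\alpha_0$ and $X_i=\log(I+\theta y_iy_i^{\mathrm T})$. Since $\ln(1+t)\ge2t/(2+t)$ for $t\ge0$, (B5) yields

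$$\frac A\alpha\preceq\sum_{i=1}^N\frac{y_iy_i^{\mathrm T}}{\alpha_0+c\|y_i\|^2}\preceq\frac1{2c}\sum_{i=1}^NX_i. \tag{B6}$$

It follows that $\operatorname{tr}\exp(\sum_iX_i)\ge\mathrm e^{2c}$. This event involves only the genuine records.

For independent symmetric random matrices, [18, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\,\mathrm e^{X_i}\Big).$$

Here $\mathbb E\,\mathrm e^{X_i}=(1+\theta)I$, so the right-hand side is at most $d\mathrm e^{\theta N}=d\mathrm e^{2c(1-\gamma)}$. By Markov's inequality and (9), the event has probability at most $d\mathrm e^{-2c\gamma}=\beta$. The second assertion follows from the monotonicity of $W$.

2) Let $E$ satisfy (10), and let $Q$ attain (B1) for $\hat M$. Let $Z$ be the orthogonal projector onto $\ker\hat M$, and put $Q_n=Q+nZ$. Then $\operatorname{tr}(Q_n\hat M)\le\varepsilon$, and $\phi_{Q_n}$ increases pointwise to a function equal to 1 on $E$. Using $\min\{q,1\}\le w_iq+1-w_i$, we have

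$$\begin{aligned}\sum_i\phi_{Q_n}(\xi_i)&\le m+\sum_i\phi_{Q_n}(\tilde\xi_i)\le m+\operatorname{tr}(Q_nS(w))+\sum_i(1-w_i)\\&\le m+\frac{N\varepsilon}{1-\gamma}+d(m+c)=N\varepsilon_1.\end{aligned} \tag{B7}$$

The last equality holds because $\varepsilon/(1-\gamma)+dc/N=(\sqrt\varepsilon+\lambda)^2$. Letting $n\to\infty$ proves the claim.

3) On the event of Lemma 3, (B7) gives $\mathbb E_P\phi_{Q_n}\le\varepsilon_2$ for every such $E$ and every $n$. Monotone convergence gives $P(E)\le\varepsilon_2$. ∎

## Appendix C

Let $e_k$ be the $k$th unit vector, and let $n=\lceil K/2\rceil$. We repeatedly use the following adversary. Suppose the true law is within total variation distance $\Delta$ of a law $P_0$. By a coupling, changing each record independently with probability at most $\Delta$ produces an i.i.d. sample from $P_0$. The adversary makes these changes if there are at most $m$ of them, and otherwise does nothing. This simulation fails with probability at most $1/8$ when $\Delta\le\eta/8$, by Markov's inequality. It fails with probability $o(1)$ when $\Delta<\eta_0$ is fixed and $m/N\to\eta_0$.

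*Proof of Theorem 3:*

1) Fix $0<p<\varepsilon/n$, and let $\Delta$ be either $\eta/8$ or $\frac12\sqrt{pL/N}$. Let $P_0$ put mass $p+\Delta$ at each $e_k$ and the rest at 0. The hypotheses give $Kp\le1/4$ and $K\Delta\le1/8$, so the mass at 0 exceeds $1/2$. Obtain $P_k$ from $P_0$ by moving mass $\Delta$ from $e_k$ to 0.

Set $t=\sqrt{p/\varepsilon}$, and let $C_k$ be the constraint $|e_k^{\mathrm T}\xi|\le t$. Under $P_k$, $\mathbb E(e_k^{\mathrm T}\xi)^2/t^2=\varepsilon$, so $C_k$ is feasible in the exact-moment model by (B1). The rule therefore rejects it with probability at most $\beta$ when $P_k$ is true.

We claim that on clean data from $P_0$, the rule rejects $C_k$ with probability at most $1/4$. If $\Delta=\eta/8$, the simulation gives the bound $\beta+1/8$. In the other case,

$$\chi^2(P_0\|P_k)=\frac{\Delta^2}p+\frac{\Delta^2}{P_k(\{0\})}\le\frac{2\Delta^2}p=\frac L{2N}. \tag{C1}$$

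The Cauchy-Schwarz inequality then gives the bound $\sqrt{\beta(1+\chi^2)^N}\le\beta^{1/4}\le1/4$. This proves the claim. By Markov's inequality, at least $n$ of the $C_k$ are accepted with probability greater than $1/2$.

Take $n$ accepted indices. We show that the joint constraint $|e_k^{\mathrm T}\xi|\le\sqrt n\,t$ over these indices is also accepted. This is trivial if $\varepsilon'=1$. Otherwise, for each $(\mu,\Sigma)\in\mathcal U$ and each of these indices, (11) is solvable with $T_1=t$ and level $\varepsilon'$. For $0\le y_2\le t$,

$$\varepsilon'(t-y_2)^2\le\frac{\varepsilon'}n(\sqrt n\,t-y_2)^2. \tag{C2}$$

Thus (11) is also solvable with $T_1=\sqrt n\,t$ and level $\varepsilon'/n$. A union bound shows that the joint constraint is accepted.

Since $\sqrt n\,t<1$, its violation probability under $P_0$ is $n(p+\Delta)$. The safety event also has probability greater than $1/2$, so $V\ge n(p+\Delta)$. Letting $p\uparrow\varepsilon/n$ for both choices of $\Delta$ proves (13).

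2) Fix $0<p<\varepsilon$ and $0<\Delta<\eta_0$. Let $P_0$ put mass $p+\Delta$ at $e_1$, mass $\Delta$ at each other $e_k$, and the rest at 0. For $k\le K$, obtain $P_k$ by moving mass $\Delta$ from $e_k$ to 0. Obtain $P_{K+1}$ by moving mass $\Delta$ from 0 to $e_1$.

Put $a_1=\sqrt{\varepsilon/p}\,e_1$ and $a_k=Re_k$ for $2\le k\le K$. Since $\sqrt{\varepsilon/p}>1$, we can fix $R$ so large that some convex combination $a$ of these vectors has all coordinates greater than 1. For each $k\le K$, $\mathbb E_{P_k}(a_k^{\mathrm T}\xi)^2\le\varepsilon$, so $a_k$ is feasible in the exact-moment model for $P_k$.

Run the rule on data from $P_0$. Consider the $K$ events that $a_k$ is accepted, and the event that all accepted vectors have violation probability at most $V_N$ under $P_{K+1}$. By the simulation, each has probability at least $1-\beta-o(1)$. Because $(K+1)\beta<1$, they occur together with positive probability for large $N$.

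By convexity, $a$ is then accepted. Its violation probability under $P_{K+1}$ is $p+(K+1)\Delta$. Letting $p\uparrow\varepsilon$ and $\Delta\uparrow\eta_0$ proves (14).

3) Put $p=\eta/(8h)$. Let $P_0$ put mass $p$ at each point $Ke_k$ and the rest at 0. Choose a uniformly random $h$-element set $H\subseteq\{1,\dots,K\}$. The true law $P_H$ is obtained by moving the atoms indexed by $H$ to 0. Define

$$X_H=\Big\{x\in[0,1]^K:\ \sum_{k\in J}x_k\ge1\text{ for all }J\text{ with }|J|=n,\ J\cap H\ne\emptyset\Big\}. \tag{C3}$$

The indicator vector of $H$ lies in $X_H$ and has $x^{\mathrm T}\xi=0$ almost surely under $P_H$. The exact-moment model is therefore feasible.

For a point $x$, let $J(x)$ index its $n$ smallest coordinates, with ties broken by index. Define a reference oracle as follows. Outside the cube, it returns a violated cube inequality. Inside the cube, it reports membership if $\sum_{k\in J(x)}x_k\ge1$, and otherwise returns the inequality indexed by $J(x)$. This answer is valid for $X_H$ whenever $J(x)\cap H\ne\emptyset$. Let the actual oracle give the same answer in that case, and any valid answer otherwise.

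A run of the algorithm on the simulated $P_0$ data with the reference oracle is independent of $H$. A fixed set of size $n$ misses $H$ with probability at most $2^{-h}$. Hence the probability that $J(x)$ misses $H$ at some query or at the output is at most $(T+1)2^{-h}\le1/8$. The simulation fails with probability at most $1/8$. With probability at least $3/4$, the actual run thus equals the reference run and its output has $J(x)\cap H\ne\emptyset$.

If this output lies in $X_H$, its $n$th smallest coordinate is at least $1/n>1/K$. More than $K/2$ coordinates then satisfy $Kx_k>1$, so

$$P_H(|x^{\mathrm T}\xi|>1)\ge\Big(\frac K2-h\Big)p\ge\frac{K\eta}{32h}. \tag{C4}$$

If $V$ were smaller than this bound, the success probability would be at most $1/4$ for some $H$, a contradiction. ∎

*Proof of Corollary 1:* the lower bound is (13). For the upper bound, put $\rho=KL/N\le\varepsilon$. The hypotheses give $\ln d\le\ln(N+1)\le L$. Hence $\lambda^2\le2\rho$ and $(d\ln(N+1)+L)/N\le3\rho$. By (12),

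$$\varepsilon_1=\varepsilon+O(\sqrt{\varepsilon\rho}+K\eta),\qquad\varepsilon_2=\varepsilon_1+O(\sqrt{\varepsilon_1\rho}+\rho).$$

Since $\rho\le\sqrt{\varepsilon\rho}$ and $\sqrt{K\eta\rho}\le K\eta+\rho$, we obtain $\varepsilon_2-\varepsilon=O(K\eta+\sqrt{\varepsilon\rho})$. ∎
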